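\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pt}{\widetilde{\bm{P}}}
\newcommand{\lE}{\bm{\ell}_{\rm E}}
\newcommand{\lS}{\bm{\ell}_{\rm S}}

\allowdisplaybreaks

\begin{document}

\begin{center}{\Large\bf
A Product Formula for the Gated-Service

\smallskip

BMAP/GI/1 Queue with Single Vacations

}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
This paper solves the gated-service queue with single vacations when the input is an irreducible batch Markovian arrival process (BMAP) with $m$ phases, the traffic intensity is less than one, and vacations have a finite positive mean. The stationary generating function at the ends of vacations is expressed by products of recursively defined matrices, and it reduces to Takine's formula for Poisson input. The $n$th factor has order $m^n$, and an example with Erlang arrivals shows that the underlying $n$-step identity needs this order. For each fixed model, however, one explicit matrix of order $O(\log^2(1/\varepsilon))$ gives the generating function within $\varepsilon$ on a compact subset of the open unit disc. We also derive transforms for the queue length, the system delay, and the busy cycle, and we apply the method to batch-service queues and to polling systems with gated or exhaustive service.

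\bigskip

\section{Introduction}

We study a single-server queue whose input is a BMAP \cite{Lucantoni91} with representation $(\bm{C},\bm{D}_1,\bm{D}_2,\ldots)$. The phase $Y(t)$ takes values in $\M=\{1,\ldots,m\}$, and a transition governed by $\bm{D}_k$ brings $k$ customers. Let
\[
\bm{D}^*(z)=\bm{C}+\sum_{k=1}^{\infty}\bm{D}_k z^k .
\]
The generator $\bm{D}^*(1)$ is assumed to be irreducible, with stationary vector $\bm{\pi}$. The arrival rate is $\lambda=\bm{\pi}\sum_k k\bm{D}_k\bm{e}$, where $\bm{e}$ is the column vector of ones. Service times and vacation lengths form two i.i.d.\ sequences, independent of each other and of the input. Their generic members are $H$ and $V$, with distribution functions $H(x)$ and $V(x)$ and Laplace-Stieltjes transforms (LSTs) $h^*(s)$ and $v^*(s)$. Throughout the paper we assume
\begin{equation}
0<\rho=\lambda\E[H]<1,
\qquad
0<\E[V]<\infty .
\label{eq:assumption}
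\end{equation}
The server works in \emph{rounds}.
\begin{itemize}
\item[(i)] In each round, the customers present at its start are served one by one, and one vacation follows.
\item[(ii-a)] If customers are present when the vacation ends, the next round starts at once.
\item[(ii-b)] Otherwise the server stays idle, and the next round starts when a batch arrives.
\end{itemize}

For Poisson arrivals, Takine \cite[Theorem 4]{Takine26} expresses the probability generating function (PGF) of the queue length at the end of a vacation by an infinite product and a series, and he deduces the queue length and system delay distributions from it. The Poisson model can also be viewed as the one-queue case of Borst's globally gated polling system with a dormant server \cite{Borst95}. Section 5 of \cite{Takine26} explains why the argument stops at Poisson input. With Markovian arrivals, one would have to substitute a matrix for $z$ in a product of matrix generating functions, and this substitution does not preserve products. On this ground, \cite{Takine26} finds the solution in \cite{Vishnevsky11} to be incorrect in general.

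Several other works treat BMAP input. Closed forms for multiple-vacation queues with binomial-type disciplines are stated in \cite{Saffer10a}; we have not been able to examine that derivation, and we do not use it. In \cite{Saffer10b}, polling models are reduced to linear equations that are solved numerically. The factorization in \cite{Chang02} reduces the queue length to its conditional distribution when no service is in progress, which is the unknown in our problem. The general theory of vector functional equations in \cite{Dimitriou25} assumes commuting substitution maps, whereas the maps arising here need not commute or even be single-valued.

We extend Takine's theorem to every BMAP/GI/1 queue satisfying (\ref{eq:assumption}), with no commutativity, diagonalizability, or higher-moment condition (Theorem \ref{theorem:main}). Kronecker products are a familiar device in matrix-analytic methods. The step that we believe to be new is to add one Kronecker factor for each round and to match the phases of consecutive rounds only at the end. This restores the product structure of the Poisson case.

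Section \ref{section:queue} gives the main theorem, the queue length and system delay distributions, and an approximation by small matrices. Sections \ref{section:busy} and \ref{section:batch} extend the results of \cite{Takine26} on busy cycles and batch services. Section \ref{section:remarks} shows that the matrix order in our $n$-step identity cannot be lowered in general, and it extends the main theorem to polling systems.

We write $\bm{F}^*(z)=\sum_{k\ge0}\bm{F}(k)z^k$ for the generating function of a sequence $\{\bm{F}(k)\}$, and $N(t)$ for the number of arrivals in $(0,t]$. The norm $\|\cdot\|$ is the maximum absolute row sum, which is the $\ell^1$ norm for a row vector.

\section{Stationary queue length and system delay}\label{section:queue}

The matrix PGFs of the numbers of arrivals in a service and in a vacation are
\[
\bm{A}^*(z)=\int_0^{\infty}e^{\bm{D}^*(z)x}\dd H(x),
\qquad
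\bm{V}^*(z)=\int_0^{\infty}e^{\bm{D}^*(z)x}\dd V(x).
\]
The matrix $\bm{B}(k)=(-\bm{C})^{-1}\bm{D}_k$ ($k\ge1$) gives the probability that an idle period is ended by a batch of size $k$, jointly with the change of phase.

Let $Q_n$ and $Y_n$ be the queue length and the phase when the $n$th vacation ends. They form a Markov chain, whose transition matrix we denote by $\Pt$. We also use the transition matrix $\bm{P}$ of the multiple-vacation model, in which the next round starts at once even if the system is empty. Its $m\times m$ blocks satisfy
\begin{equation}
\sum_{l=0}^{\infty}\bm{P}(k,l)z^l=\bm{A}^*(z)^k\bm{V}^*(z),
\quad k=0,1,\ldots.
\label{eq:P}
\end{equation}
The two matrices differ only at level 0, where $\Pt(0,l)=\sum_{k\ge1}\bm{B}(k)\bm{P}(k,l)$. With the block row $\bm{R}=(\bm{I},-\bm{B}(1),-\bm{B}(2),\ldots)$, every summable row vector $\bm{y}=(\bm{y}(0),\bm{y}(1),\ldots)$ therefore satisfies
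\begin{equation}
\bm{y}\Pt=\bm{y}\bm{P}-\bm{y}(0)\bm{R}\bm{P}.
\label{eq:Pt}
\end{equation}

We now introduce the substitution on which the analysis rests. For $m\times m$ matrices $\bm{F}(k)$ with $\sum_k\|\bm{F}(k)\|<\infty$, and a square matrix $\bm{X}$ of any order with $\|\bm{X}\|\le1$, let
\[
\bm{F}^*[\bm{X}]=\sum_{k=0}^{\infty}\bm{F}(k)\otimes\bm{X}^k .
\]
Because $(\bm{F}_1(k)\otimes\bm{X}^k)(\bm{F}_2(l)\otimes\bm{X}^l)=\bm{F}_1(k)\bm{F}_2(l)\otimes\bm{X}^{k+l}$, we have
\begin{equation}
(\bm{F}_1^*\bm{F}_2^*)[\bm{X}]=\bm{F}_1^*[\bm{X}]\,\bm{F}_2^*[\bm{X}].
\label{eq:multiplicative}
\end{equation}
Applying (\ref{eq:multiplicative}) to the exponential series gives
\[
\bm{A}^*[\bm{X}]=\int_0^{\infty}e^{\bm{D}^*[\bm{X}]x}\dd H(x),
\qquad
\bm{V}^*[\bm{X}]=\int_0^{\infty}e^{\bm{D}^*[\bm{X}]x}\dd V(x),
\]
where $\bm{D}^*[\bm{X}]=\bm{C}\otimes\bm{I}+\sum_k\bm{D}_k\otimes\bm{X}^k$. Both matrices have norm at most one, since the $\bm{A}(k)$ are nonnegative with a stochastic sum, and so are the $\bm{V}(k)$. For $|z|\le1$, we can thus define matrices of order $m^n$ by $\bm{\Psi}_0^H(z)=z$ and
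\begin{equation}
\bm{\Psi}_n^H(z)=\bm{A}^*\big[\bm{\Psi}_{n-1}^H(z)\big],
\qquad
\bm{\Psi}_n^V(z)=\bm{V}^*\big[\bm{\Psi}_{n-1}^H(z)\big],
\quad n=1,2,\ldots.
\label{eq:Psi}
\end{equation}
Let $\bm{\Phi}_0(z)=1$ and
\begin{align}
\bm{\Phi}_n(z)
&=\bm{\Psi}_n^V(z)\big(\bm{I}_m\otimes\bm{\Phi}_{n-1}(z)\big)
\notag\\
&=\bm{\Psi}_n^V(z)\big(\bm{I}_m\otimes\bm{\Psi}_{n-1}^V(z)\big)\cdots
\big(\bm{I}_{m^{n-1}}\otimes\bm{\Psi}_1^V(z)\big).
\label{eq:Phi}
\end{align}
A matrix $\bm{Z}$ of order $m^n$, indexed by $\M^n$, is brought back to order $m$ by the linear map
\[
\big[\Gamma_n(\bm{Z})\big]_{i_0,i_n}
=\sum_{i_1,\ldots,i_{n-1}\in\M}
Z_{(i_0,\ldots,i_{n-1}),(i_1,\ldots,i_n)} .
\]
With $\Gamma_0(x)=x\bm{I}_m$ for a scalar $x$, we have
\begin{equation}
\Gamma_n(\bm{F}\otimes\bm{Z})=\bm{F}\,\Gamma_{n-1}(\bm{Z})
\label{eq:Gamma}
\end{equation}
for $\bm{F}$ of order $m$ and $\bm{Z}$ of order $m^{n-1}$. Finally, we define the $m\times m$ matrices
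\begin{equation}
\bm{G}_n(k;z)=\Gamma_n\big(\bm{\Psi}_n^H(z)^k\bm{\Phi}_n(z)\big),
\qquad
\bm{\Delta}_n^*(z)=\bm{G}_n(0;z)-\sum_{k=1}^{\infty}\bm{B}(k)\bm{G}_n(k;z).
\label{eq:G}
\end{equation}
Let $\bm{q}_n$ be the distribution of $(Q_n,Y_n)$, written as a row vector.

\begin{theorem}\label{theorem:transient}
For $|z|\le1$ and $n,k=0,1,\ldots$,
\begin{equation}
\sum_{l=0}^{\infty}\bm{P}^n(k,l)z^l=\bm{G}_n(k;z).
\label{eq:n-step}
\end{equation}
In the single-vacation queue,
\begin{equation}
\bm{q}_n^*(z)=\sum_{k=0}^{\infty}\bm{q}_0(k)\bm{G}_n(k;z)
-\sum_{j=1}^n\bm{q}_{n-j}^*(0)\bm{\Delta}_j^*(z).
\label{eq:q_n}
\end{equation}
\end{theorem}

\begin{remark}
An index in $\M^n$ holds one phase for each of $n$ consecutive rounds. The ancestral lines of customers are explored one after another, and each service or vacation advances only the phase of its own round. The lines are dependent, but they interact only through this index, so their matrices can be multiplied. The map $\Gamma_n$ then requires each round to start in the phase in which the preceding round ended.
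\end{remark}

\begin{proof}[Proof of Theorem \ref{theorem:transient}]
We omit the argument $z$. Substituting $\bm{\Psi}_{n-1}^H$ into (\ref{eq:P}) and using (\ref{eq:multiplicative}), we obtain
\[
(\bm{\Psi}_n^H)^k\bm{\Psi}_n^V
=\sum_{l=0}^{\infty}\bm{P}(k,l)\otimes(\bm{\Psi}_{n-1}^H)^l .
\]
Multiplication by $\bm{I}_m\otimes\bm{\Phi}_{n-1}$ from the right yields
\begin{equation}
(\bm{\Psi}_n^H)^k\bm{\Phi}_n
=\sum_{l=0}^{\infty}\bm{P}(k,l)\otimes
\big((\bm{\Psi}_{n-1}^H)^l\bm{\Phi}_{n-1}\big).
\label{eq:lift}
\end{equation}
Hence $\bm{G}_n(k;z)=\sum_l\bm{P}(k,l)\bm{G}_{n-1}(l;z)$ by (\ref{eq:Gamma}). Since $\bm{G}_0(k;z)=z^k\bm{I}$, induction gives (\ref{eq:n-step}). In particular, $\bm{\Delta}_j^*(z)$ is the generating function of $\bm{R}\bm{P}^j$. Iterating (\ref{eq:Pt}) gives
\[
\bm{q}_n=\bm{q}_0\bm{P}^n-\sum_{j=1}^n\bm{q}_{n-j}(0)\bm{R}\bm{P}^j,
\]
which is (\ref{eq:q_n}).
\end{proof}

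The passage to steady state uses the next lemma, which is proved in Appendix \ref{appendix:ergodic}.

\begin{lemma}\label{lemma:ergodic}
Under (\ref{eq:assumption}), $\bm{P}$ and $\Pt$ have unique stationary distributions $\bm{p}$ and $\lE$, respectively, both with finite mean queue length. There exist $c_0<\infty$ and $\gamma\in(0,1)$ such that, for either matrix and all $n$, $k$, and $i$, row $(k,i)$ of the $n$th power is within $c_0(1+k)\gamma^n$ of the stationary distribution in the $\ell^1$ norm.
\end{lemma}

\begin{theorem}\label{theorem:main}
Under (\ref{eq:assumption}), the vector PGF of the stationary queue length at the end of a vacation is
\begin{equation}
\lE^*(z)=\bm{p}^*(z)-\lE^*(0)\sum_{n=1}^{\infty}\bm{\Delta}_n^*(z),
\quad |z|\le1,
\label{eq:main}
\end{equation}
where
\begin{equation}
\bm{p}^*(z)=\lim_{n\to\infty}\bm{\pi}\bm{G}_n(0;z),
\qquad
\lE^*(0)=\bm{p}^*(0)\bigg(\bm{I}+\sum_{n=1}^{\infty}\bm{\Delta}_n^*(0)\bigg)^{-1},
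\label{eq:main0}
\end{equation}
and $\bm{G}_n(k;z)$ and $\bm{\Delta}_n^*(z)$ are given by (\ref{eq:G}). The inverse always exists. The limit and the series converge with error $O(\gamma^n)$, uniformly in $|z|\le1$.
\end{theorem}

\begin{proof}
The formula for $\bm{p}^*(z)$ and its rate follow from (\ref{eq:n-step}) and Lemma \ref{lemma:ergodic}. Each row of $\bm{R}$ is the difference of two probability vectors with finite mean, so the lemma also gives $\|\bm{R}\bm{P}^n\|=O(\gamma^n)$. Thus $\bm{\Delta}=\sum_{n\ge1}\bm{R}\bm{P}^n$ converges at the stated rate. Its generating function is $\sum_n\bm{\Delta}_n^*(z)$, its rows sum to zero, and $\bm{\Delta}\bm{P}=\bm{\Delta}-\bm{R}\bm{P}$.

Suppose that a real number $t$ and a real row vector $\bm{x}$ satisfy
\begin{equation}
\bm{x}\big(\bm{I}+\bm{\Delta}(0)\big)=t\bm{p}(0),
\label{eq:x}
\end{equation}
and put $\bm{y}=t\bm{p}-\bm{x}\bm{\Delta}$. Then $\bm{y}$ is summable, its total mass is $t$, and $\bm{y}(0)=\bm{x}$. By (\ref{eq:Pt}),
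\[
\bm{y}\Pt=t\bm{p}-\bm{x}(\bm{\Delta}-\bm{R}\bm{P})-\bm{x}\bm{R}\bm{P}=\bm{y}.
\]
Lemma \ref{lemma:ergodic} and dominated convergence now give $\bm{y}=\lim_n\bm{y}\Pt^n=t\lE$. For $t=0$, this shows that $\bm{x}=\bm{y}(0)=\bm{0}$, so $\bm{I}+\bm{\Delta}(0)$ is nonsingular. We can therefore solve (\ref{eq:x}) with $t=1$. Then $\bm{y}=\lE$ and $\bm{x}=\lE^*(0)$, which proves (\ref{eq:main}) and (\ref{eq:main0}).
\end{proof}

\begin{remark}
For Poisson arrivals, all the matrices are scalars and $\bm{B}(1)=1$. In the notation of \cite{Takine26}, we then have
\[
\bm{G}_n(0;z)=\prod_{k=1}^n\psi_k^V(z),
\qquad
\bm{\Delta}_n^*(z)=\big(1-\psi_n^H(z)\big)\prod_{k=1}^n\psi_k^V(z),
\]
so that Theorems \ref{theorem:transient} and \ref{theorem:main} become Theorems 1 and 4 of that paper. For general $m$, the function $\bm{p}^*(z)$ in (\ref{eq:main0}) also solves the multiple-vacation model.
\end{remark}

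We turn to the queue length at an arbitrary time. In every phase, a service has a positive probability of containing an arrival. Hence $\delta=1-\|\bm{A}(0)\|>0$ and
\begin{equation}
\|\bm{A}^*(z)\|\le1-\delta(1-|z|),
\quad |z|\le1 .
\label{eq:delta}
\end{equation}
It follows that $\bm{D}^*(z)$ is nonsingular for $|z|<1$, because a null vector would be fixed by $\bm{A}^*(z)$. With $\theta=\max_i|C_{i,i}|$, we have $\|\bm{I}+\bm{D}^*(z)/\theta\|\le1$. All eigenvalues of $\bm{A}^*(z)$ ($|z|\le1$) therefore lie in
\begin{equation}
\mathcal{S}=\{h^*(\theta-\theta y):|y|\le1\},
\label{eq:S}
\end{equation}
a compact subset of the closed unit disc that meets the unit circle only at 1.

For a row vector function $\bm{f}^*(z)$ analytic in $|z|<1$ and an $m\times m$ matrix $\bm{X}$ with $\|\bm{X}\|<1$, we write
\begin{equation}
\bm{f}^*\langle\bm{X}\rangle=\sum_{k=0}^{\infty}\bm{f}(k)\bm{X}^k
=\frac{1}{2\pi\ii}\oint\bm{f}^*(w)(w\bm{I}-\bm{X})^{-1}\dd w,
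\label{eq:Cauchy}
\end{equation}
where the contour lies in $|w|<1$ and winds once around each eigenvalue of $\bm{X}$. This vector is determined by the values of $\bm{f}^*$ at the eigenvalues, together with derivatives at multiple eigenvalues.

Let $\bm{u}=\lE^*(0)(-\bm{C})^{-1}$. Its $i$th element is the mean idle time in phase $i$ per round. The stationary number $L_{\rm S}$ of customers at the start of a round has the vector PGF
\begin{equation}
\lS^*(z)=\lE^*(z)-\lE^*(0)+\lE^*(0)\sum_{k=1}^{\infty}\bm{B}(k)z^k
=\lE^*(z)+\bm{u}\bm{D}^*(z).
\label{eq:ell_S}
\end{equation}
The mean time between the starts of consecutive rounds is $\tau=\E[L_{\rm S}]\E[H]+\E[V]+\bm{u}\bm{e}$, which is finite by Lemma \ref{lemma:ergodic}. The system is thus regenerative, and we may compute its stationary distributions as long-run averages over rounds. The customers served in the first $n$ rounds are those who have arrived by the start of the $n$th round, so the law of large numbers gives $\E[L_{\rm S}]=\lambda\tau$. Consequently,
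\begin{equation}
\tau=\frac{\E[V]+\bm{u}\bm{e}}{1-\rho}.
\label{eq:tau}
\end{equation}

The next formula has the factorized form of \cite{Chang02}, with the unknown factor now supplied by Theorem \ref{theorem:main}. We include a direct proof.

\begin{theorem}\label{theorem:L}
Under (\ref{eq:assumption}), the vector PGF $\bm{\ell}^*(z)$ of the stationary queue length is
\[
\bm{\ell}^*(z)=\frac{z-1}{\tau}
\Big[\lS^*(z)-\lS^*\big\langle\bm{A}^*(z)\big\rangle\Big]
\bm{D}^*(z)^{-1}\bm{A}^*(z)\big(z\bm{I}-\bm{A}^*(z)\big)^{-1},
\quad |z|<1,
\]
with $\lS^*(z)$ and $\tau$ as in (\ref{eq:ell_S}) and (\ref{eq:tau}). The last inverse exists except at isolated points, where the formula is understood by continuity.
\end{theorem}

\begin{proof}
We omit the argument $z$, and we note that $\bm{A}^*$, $\bm{V}^*$, and $\bm{D}^*$ commute. The PGF at the start of a vacation is $\bm{\ell}_{\rm B}^*=\lS^*\langle\bm{A}^*\rangle$, and $\lE^*=\bm{\ell}_{\rm B}^*\bm{V}^*$. The vector $\tau\bm{\ell}^*$ is the mean integral of $z^{\text{queue length}}$, split by phase, from the start of a round to the start of the next. By (\ref{eq:ell_S}), the vacation and the idle period contribute
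\[
\bm{w}=\bm{\ell}_{\rm B}^*(\bm{V}^*-\bm{I})(\bm{D}^*)^{-1}+\bm{u}
=(\lS^*-\bm{\ell}_{\rm B}^*)(\bm{D}^*)^{-1}.
\]
Adding the services, we have
\[
\tau\bm{\ell}^*=\bm{w}+\sum_{k=1}^{\infty}\lS(k)
\sum_{r=0}^{k-1}z^{k-r}(\bm{A}^*)^r(\bm{A}^*-\bm{I})(\bm{D}^*)^{-1}.
\]
The inner sum telescopes after multiplication by $z\bm{I}-\bm{A}^*$, which gives
\[
\tau\bm{\ell}^*(z\bm{I}-\bm{A}^*)
=\bm{w}(z\bm{I}-\bm{A}^*)+z\bm{w}(\bm{A}^*-\bm{I})
=(z-1)\bm{w}\bm{A}^* .
\]
Finally, $\det(z\bm{I}-\bm{A}^*(z))$ is analytic in the open disc and continuous on the closed disc. It does not vanish at $z=-1$, since $-1\notin\mathcal{S}$. Its zeros in the open disc are therefore isolated.
\end{proof}

Suppose now that service is FIFO, the members of an arriving batch being ordered independently of their service times. Let $d^*(s)$ be the LST of the stationary system delay of a randomly chosen customer.

\begin{corollary}\label{corollary:delay}
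Under (\ref{eq:assumption}), with $h=h^*(s)$ and $s>0$,
\[
d^*(s)=\frac{h}{\lambda\tau(1-h)}
\Big[s\bm{u}+\big(1-v^*(s)\big)\lS^*(h)\Big]
\big(s\bm{I}+\bm{D}^*(h)\big)^{-1}\big(-\bm{D}^*(h)\big)\bm{e}.
\]
The inverse exists except at isolated values of $s$, where the formula is understood by continuity.
\end{corollary}

\begin{proof}
The inverse exists for $s>2\theta$, and hence, by analyticity, outside a set of isolated points. Let $T$ be the total length of the services and the vacation in a round. Its distribution, jointly with the initial phase, is
\begin{equation}
\bm{g}(\dd t)=\sum_{k=1}^{\infty}\lS(k)\Pr(H_1+\cdots+H_k+V\in\dd t).
\label{eq:g}
\end{equation}
Given that phase, $T$ is independent of the subsequent input. The $r$th member of a batch arriving at time $x<T$ of the round stays for $T-x$ plus $N(x-)+r$ new service times. The $r$th member of a batch that ends an idle period stays for $r$ service times. Put
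\[
\bm{b}=\sum_{k=1}^{\infty}\bm{D}_k\bm{e}\sum_{r=1}^kh^r
=\frac{h}{1-h}\big(-\bm{D}^*(h)\big)\bm{e}.
\]
Summing $e^{-s\cdot\text{delay}}$ over the arrivals of one round and taking means, we obtain
\begin{align*}
\lambda\tau\,d^*(s)
&=\bm{u}\bm{b}+\int_0^{\infty}\bm{g}(\dd t)
\int_0^te^{-s(t-x)}e^{\bm{D}^*(h)x}\dd x\;\bm{b}
\\
&=\bm{u}\bm{b}+\big[\lE^*(h)-v^*(s)\lS^*(h)\big]
\big(s\bm{I}+\bm{D}^*(h)\big)^{-1}\bm{b}.
\end{align*}
The two terms combine by (\ref{eq:ell_S}) to give the assertion.
\end{proof}

The matrices in Theorem \ref{theorem:main} grow exponentially with $n$, so direct evaluation can be expensive. We end this section by showing that much smaller matrices suffice for numerical work, still under (\ref{eq:assumption}) alone. We use rational functions whose poles cluster exponentially, an idea that goes back to Newman \cite{Newman64}.

For an integer $\sigma\ge1$, let $\xi_1\le\cdots\le\xi_{\sigma^2}$ be the points $1-2^{-i}$ ($i=0,\ldots,\sigma-1$), each listed $\sigma$ times. The associated Takenaka-Malmquist functions are
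\[
\varphi_j(z)=\frac{\sqrt{1-\xi_j^2}}{1-\xi_jz}
\prod_{i=1}^{j-1}\frac{z-\xi_i}{1-\xi_iz},
\quad j=1,\ldots,\sigma^2 .
\]
Let $\bm{K}$ be the matrix of order $m\sigma^2$ with blocks
\begin{multline}
\bm{K}_{j,l}=\frac{1}{2\pi\ii}\oint_{|z|=1}
\bigg[\varphi_j\big(\bm{A}^*(z)\big)
-\varphi_j(0)\Big(\bm{I}-\sum_{k=1}^{\infty}\bm{B}(k)\bm{A}^*(z)^k\Big)\bigg]
\\
\times\bm{V}^*(z)\varphi_l(1/z)\frac{\dd z}{z}.
\label{eq:K}
\end{multline}
Each block is a sum of residues at the $\sigma$ real points $1-2^{-i}$.

\begin{theorem}\label{theorem:compression}
Assume (\ref{eq:assumption}) and let $0<r<1$. There is a constant $c$, depending on $r$ and the model, such that for all $n\ge1$ and $\sigma\ge cn$,
\[
\sup_{|z|\le r}\bigg\|\lE^*(z)-\sum_{l=1}^{\sigma^2}
\bm{\pi}[\bm{K}^n]_{1,l}\,\varphi_l(z)\bigg\|\le(c_0+1)\gamma^n .
\]
Thus, in exact arithmetic, accuracy $\varepsilon$ is reached by $O(\log(1/\varepsilon))$ multiplications of a vector by a matrix of order $O(\log^2(1/\varepsilon))$.
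\end{theorem}

The proof is in Appendix \ref{appendix:compression}.

\section{Busy cycle}\label{section:busy}

As in \cite{Takine26}, a busy cycle is the interval between two consecutive idle periods. Let $T^*$ be its length, $N^*$ the number of customers served in it, and $M^*$ the number of its vacations. For $|z|\le1$ and $\omega>0$, let $\bm{\Theta}_n(z,\omega)$ be the matrix with $(i,j)$th element
\[
\E\big[z^{N^*}e^{-\omega T^*};\ M^*=n,\ \text{the cycle ends in phase $j$}\big],
\]
given that the preceding idle period \emph{started} in phase $i$. Put $\bm{\Theta}^*(z,\omega)=\sum_{n\ge1}\bm{\Theta}_n(z,\omega)$.

We omit the arguments $(z,\omega)$ below. In this section, (\ref{eq:Psi}) is replaced by $\bm{\Psi}_0^H=0$ and
\[
\bm{\Psi}_n^H=z\int_0^{\infty}e^{-\omega x}e^{\bm{D}^*[\bm{\Psi}_{n-1}^H]x}\dd H(x),
\qquad
\bm{\Psi}_n^V=\int_0^{\infty}e^{-\omega x}e^{\bm{D}^*[\bm{\Psi}_{n-1}^H]x}\dd V(x).
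\]
With $\bm{\Phi}_n$ formed from these matrices as in (\ref{eq:Phi}), we set
\[
\bm{U}_n=\Gamma_n(\bm{\Phi}_n),
\qquad
\bm{W}_n=\sum_{k=1}^{\infty}\bm{B}(k)\Gamma_n\big((\bm{\Psi}_n^H)^k\bm{\Phi}_n\big).
\]

\begin{theorem}
Under (\ref{eq:assumption}), for $|z|\le1$, $\omega>0$, and $n\ge1$,
\[
\bm{\Theta}_n=\bm{W}_n-\sum_{k=1}^{n-1}\bm{\Theta}_k\bm{U}_{n-k},
\qquad
\bm{\Theta}^*=\bigg(\sum_{n=1}^{\infty}\bm{W}_n\bigg)
\bigg(\bm{I}+\sum_{n=1}^{\infty}\bm{U}_n\bigg)^{-1}.
\]
\end{theorem}

\begin{proof}
Following \cite[Section 3]{Takine26}, we let the server take multiple vacations once the busy cycle has ended. We give a round of length $T$ with $k$ services the weight $z^ke^{-\omega T}$. The weighted transition matrix again has the form (\ref{eq:P}), with $\dd H(x)$ and $\dd V(x)$ replaced by $ze^{-\omega x}\dd H(x)$ and $e^{-\omega x}\dd V(x)$. The new coefficients are dominated in modulus by the old ones, so the proof of (\ref{eq:n-step}) applies unchanged.

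Since $\bm{\Psi}_0^H=0$, it follows that $\bm{W}_n$ and $\bm{U}_n$ are the mean weights of the first $n$ rounds on the event that the system is then empty. For $\bm{W}_n$, the first round starts with the batch that ends an idle period. For $\bm{U}_n$, it starts with no customer. Splitting at the first round that leaves the system empty gives
\[
\bm{W}_n=\bm{\Theta}_n+\sum_{k=1}^{n-1}\bm{\Theta}_k\bm{U}_{n-k}.
\]
The norms of $\bm{W}_n$, $\bm{U}_n$, and $\bm{\Theta}_n$ are at most $v^*(\omega)^n$, and $v^*(\omega)<1$. We may therefore sum over $n$ to get $\sum_n\bm{W}_n=\bm{\Theta}^*(\bm{I}+\bm{U})$, where $\bm{U}=\sum_n\bm{U}_n$. The same splitting, started from an empty system, gives $\bm{U}=\bm{F}(\bm{I}+\bm{U})$, where $\bm{F}$ is the weighted first-return matrix. Hence $(\bm{I}-\bm{F})(\bm{I}+\bm{U})=\bm{I}$, and the inverse exists.
\end{proof}

\section{Application to batch-service queues}\label{section:batch}

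Consider a server who takes all waiting customers into service together and is idle only when the system is empty. A group of $k$ customers needs the time $H_1+\cdots+H_k+V$, and its members depart together. With Poisson input, this model is analyzed in \cite{Takine26}, and in \cite{Inoue21} for constant $H$ and $V$. With BMAP input, the chain embedded at service completions has transition matrix $\Pt$. Hence $\lE^*(z)$, $\lS^*(z)$, $\bm{u}$, and $\tau$ are those of Section \ref{section:queue}.

For $s>0$ and $h=h^*(s)$, let
\[
\bm{D}^{\circ}=\sum_{k=1}^{\infty}kh^k\bm{D}_k,
\qquad
\bm{M}=\begin{pmatrix}\bm{D}^*(h)&\bm{D}^{\circ}\\
\bm{O}&\bm{D}^*(h)-s\bm{I}\end{pmatrix}.
\]

\begin{theorem}
Under (\ref{eq:assumption}), the stationary number of customers in the batch-service queue has the vector PGF
\[
\frac{1}{\tau}\Big[\lS^*\big\langle z\bm{A}^*(z)\big\rangle\bm{V}^*(z)-\lE^*(z)\Big]
\bm{D}^*(z)^{-1},
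\quad |z|<1,
\]
and the stationary system delay has the LST
\[
\frac{v^*(s)}{\lambda\tau}
\bigg[\bm{u}\bm{D}^{\circ}\bm{e}
+\sum_{k=1}^{\infty}\big(\lS(k)\ \ \bm{0}\big)
\big(\E[e^{\bm{M}H}]\big)^k\E[e^{\bm{M}V}]
\begin{pmatrix}\bm{0}\\ \bm{e}\end{pmatrix}\bigg].
\]
\end{theorem}

\begin{proof}
In the mean integral of $z^{\text{queue length}}$ over a round, the idle period contributes $\bm{u}$, and services of groups of size $k$ contribute
\[
\lS(k)z^k\big(\bm{A}^*(z)^k\bm{V}^*(z)-\bm{I}\big)\bm{D}^*(z)^{-1}.
\]
Summing over $k$ and using (\ref{eq:ell_S}) proves the first formula.

A customer who arrives at time $x$ of a service of length $t$ stays for $t-x$ plus the service time of a group of $N(t)$ customers. With $\bm{g}$ as in (\ref{eq:g}), the mean sum of $e^{-s\cdot\text{delay}}$ over the arrivals of a round is therefore
\[
v^*(s)\bigg[\bm{u}\bm{D}^{\circ}\bm{e}+\int_0^{\infty}\bm{g}(\dd t)
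\int_0^te^{\bm{D}^*(h)x}\bm{D}^{\circ}e^{(\bm{D}^*(h)-s\bm{I})(t-x)}\dd x\;\bm{e}\bigg].
\]
The inner integral is the upper right block of the bounded nonnegative matrix $e^{\bm{M}t}$. Inserting (\ref{eq:g}) and dividing by $\lambda\tau$ proves the second formula.
\end{proof}

\section{Remarks on the matrix order and on polling systems}\label{section:remarks}

In (\ref{eq:n-step}), the initial queue length $k$ enters only through the $k$th power of a matrix of order $m^n$. This is the counterpart of the branching property. One might hope to obtain it with matrices of order $m$, which the substitution examined in \cite[Section 5]{Takine26} would produce. The next theorem shows that no order below $m^n$ works in general.

\begin{theorem}
Let the interarrival times be Erlang with $m\ge2$ stages, and let $H$ and $V$ be exponential. For all but finitely many $z\in(0,1)$, the following holds for every $n\ge1$. If a square matrix $\bm{X}$ and a linear functional $\Lambda$ satisfy
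\[
\Lambda(\bm{X}^k)=\bigg[\sum_{l=0}^{\infty}\bm{P}^n(k,l)z^l\bm{e}\bigg]_1
\quad\text{for all $k\ge0$},
\]
then the order of $\bm{X}$ is at least $m^n$.
\end{theorem}

\begin{proof}
Let $\nu$ be the rate of a stage and $\mu$ the service rate. For $|y|\le1$, put
\[
a(y)=\frac{\mu}{\mu+\nu-\nu y},
\qquad
b(y)=v^*(\nu-\nu y),
\qquad
\bm{r}(y)=(1,y,\ldots,y^{m-1})^{\top}.
\]
Neither $a(y)$ nor $b(y)$ vanishes, and $a$ is injective. The rational function $\chi(x)=(1+\mu/\nu-\mu/(\nu x))^m$ satisfies $\chi(a(y))=y^m$. It has finitely many fixed points, and we take any $z\in(0,1)$ that is not one of them.

If $y^m=x$, then $\bm{D}^*(x)\bm{r}(y)=(\nu y-\nu)\bm{r}(y)$. By (\ref{eq:P}), $\bm{P}$ then maps the column vector $(x^k\bm{r}(y))_{k\ge0}$ to $(b(y)a(y)^k\bm{r}(y))_{k\ge0}$. Moreover, for any $y'$ and $x\ne0$,
\[
\bm{r}(y')=\sum_{y:\,y^m=x}c(y',y)\bm{r}(y),
\qquad
c(y',y)=\frac1m\sum_{j=0}^{m-1}(y'/y)^j,
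\]
and $c(y',y)\ne0$ whenever $(y')^m\ne y^m$. Starting from $x_0=z$ and $y_0=1$, and using these two facts alternately, we get
\begin{equation}
\bigg[\sum_{l=0}^{\infty}\bm{P}^n(k,l)z^l\bm{e}\bigg]_1
=\sum_{y_1,\ldots,y_n}\bigg(\prod_{j=1}^nc(y_{j-1},y_j)b(y_j)\bigg)x_n^k .
\label{eq:tree}
\end{equation}
Here the sum runs over the $m^n$ sequences with $y_j^m=x_{j-1}$ and $x_j=a(y_j)$.

The values $x_n$ are distinct, because $x_j$ determines $y_j$ and $x_{j-1}=\chi(x_j)$. All the weights are nonzero. Indeed, $y_0^m=1\ne z=y_1^m$. For $j\ge2$, the equality $y_{j-1}^m=y_j^m$ would make $x_{j-1}$ a fixed point of $\chi$, and then $z=x_{j-1}$, which we have excluded.

Let $f$ be the characteristic polynomial of $\bm{X}$. By the Cayley-Hamilton theorem, $\Lambda(f(\bm{X})\bm{X}^k)=0$ for all $k$. Thus the right-hand side of (\ref{eq:tree}) vanishes for all $k$ when $x_n^k$ is replaced by $f(x_n)x_n^k$. A Vandermonde matrix with distinct nodes is nonsingular, so $f$ vanishes at all $m^n$ values of $x_n$.
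\end{proof}

Our second remark is that the method also handles several queues. Consider $J$ queues visited cyclically, each with gated or exhaustive service. Queue $j$ has service times $H^{(j)}$ and is followed by a switchover time $V^{(j)}$. These times are mutually independent, are independent of the input, and have finite positive means. The input is an irreducible marked BMAP with $m$ phases, in which $\bm{D}_{\bm{k}}$ brings $k_j$ customers to queue $j$ for each $j$, and $\lambda_j$ denotes the arrival rate at queue $j$. A round now consists of the visits to queues $1,\ldots,J$ and their switchover times. If the system is empty after a round, the server waits for the next batch. For Poisson input and a server who never waits, an infinite product formula is due to Resing \cite{Resing93}.

Let $\bm{z}=(z_1,\ldots,z_J)$ with $|z_j|\le1$, and let $\bm{V}_j^*(\bm{z})$ be the matrix PGF of the arrivals during $V^{(j)}$. If queue $j$ is gated, $\bm{A}_j^*(\bm{z})$ denotes the matrix PGF of the arrivals during $H^{(j)}$. If it is exhaustive, $\bm{A}_j^*(\bm{z})$ denotes that of the arrivals at the other queues during a busy period of queue $j$ started by one customer. For a tuple $\bm{X}$ of $J$ commuting matrices of norm at most one, we write $\bm{X}^{\bm{k}}$ for the product of their powers with exponents $k_1,\ldots,k_J$, and $\bm{F}^*[\bm{X}]=\sum_{\bm{k}}\bm{F}(\bm{k})\otimes\bm{X}^{\bm{k}}$.

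Let $j(1),j(2),\ldots$ be the periodic sequence $J,J-1,\ldots,1,J,\ldots$. Starting from $\bm{X}_0=\bm{z}$ and $\bm{\Phi}_0=1$, we define the tuples $\bm{X}_n=(\bm{X}_{n,1},\ldots,\bm{X}_{n,J})$ and the matrices $\bm{\Phi}_n$ by
\[
\bm{X}_{n,i}=\begin{cases}
\bm{A}_i^*[\bm{X}_{n-1}],&i=j(n),\\
\bm{I}_m\otimes\bm{X}_{n-1,i},&i\ne j(n),
\end{cases}
\qquad
\bm{\Phi}_n=\bm{V}_{j(n)}^*[\bm{X}_{n-1}](\bm{I}_m\otimes\bm{\Phi}_{n-1}).
\]

\begin{theorem}\label{theorem:polling}
Suppose that $\rho=\sum_j\lambda_j\E[H^{(j)}]<1$. Then Theorem \ref{theorem:main} holds for the joint queue lengths at the end of a round, with
\begin{align*}
\bm{G}_n(\bm{k};\bm{z})&=\Gamma_{nJ}\big(\bm{X}_{nJ}^{\bm{k}}\bm{\Phi}_{nJ}\big),
\\
\bm{\Delta}_n^*(\bm{z})&=\bm{G}_n(\bm{0};\bm{z})
-\sum_{\bm{k}\ne\bm{0}}(-\bm{C})^{-1}\bm{D}_{\bm{k}}\bm{G}_n(\bm{k};\bm{z}).
\end{align*}
The limit $\bm{p}^*(\bm{z})$ is the corresponding PGF for a server who never waits.
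\end{theorem}

\begin{proof}
If the members of $\bm{X}_{n-1}$ commute, then $\bm{I}_m\otimes\bm{X}_{n-1,i}$ commutes with every $\bm{F}^*[\bm{X}_{n-1}]$. By induction, each $\bm{X}_n$ is a commuting tuple with norms at most one, and (\ref{eq:multiplicative}) holds for it. The transition matrix $\bm{P}_j$ of a visit to queue $j$ and the following switchover satisfies
\[
\sum_{\bm{l}}\bm{P}_j(\bm{k},\bm{l})\bm{z}^{\bm{l}}
=\bigg(\prod_{i\ne j}z_i^{k_i}\bigg)\bm{A}_j^*(\bm{z})^{k_j}\bm{V}_j^*(\bm{z}).
\]
Substituting $\bm{X}_{n-1}$ as in (\ref{eq:lift}) gives
\[
\bm{X}_n^{\bm{k}}\bm{\Phi}_n
=\sum_{\bm{l}}\bm{P}_{j(n)}(\bm{k},\bm{l})\otimes
\big(\bm{X}_{n-1}^{\bm{l}}\bm{\Phi}_{n-1}\big).
\]
By (\ref{eq:Gamma}), the identity (\ref{eq:n-step}) therefore holds with $\bm{P}=\bm{P}_1\cdots\bm{P}_J$. Equation (\ref{eq:Pt}) holds with $\bm{B}(\bm{k})=(-\bm{C})^{-1}\bm{D}_{\bm{k}}$. Appendix \ref{appendix:ergodic} shows that Lemma \ref{lemma:ergodic} holds with $k$ replaced by $k_1+\cdots+k_J$. The proof of Theorem \ref{theorem:main} uses only these three facts and the finiteness of the mean batch size.
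\end{proof}

\appendix

\section{Proof of Lemma \ref{lemma:ergodic}}\label{appendix:ergodic}

We use the following form of Harris' theorem \cite{Hairer11}. Let a transition matrix $\bm{Q}$ and a function $W\ge0$ satisfy $\bm{Q}W\le\eta W+b$ with $\eta<1$ and $b<\infty$. Suppose that, on each set $\{W\le w\}$, the rows of $\bm{Q}$ dominate a common nonzero measure. Then $\bm{Q}$ has a unique stationary distribution, $W$ is integrable under it, and row $x$ of $\bm{Q}^n$ is within $c(1+W(x))\gamma^n$ of it in $\ell^1$, for some $c<\infty$ and $\gamma<1$.

By irreducibility, $\bm{D}^*(1)\bm{\zeta}=\lambda\bm{e}-\sum_kk\bm{D}_k\bm{e}$ has a solution $\bm{\zeta}$, and $N(t)-\lambda t+\zeta_{Y(t)}$ is a martingale. Optional stopping and monotone convergence give a constant $\kappa$ such that
\begin{equation}
\E[N(T)]\le\lambda\E[T]+\kappa
\label{eq:Wald}
\end{equation}
for every initial phase and every stopping time $T$, which may also depend on the service and vacation times. Since the mean batch size is finite, both $\bm{P}$ and $\Pt$ satisfy the drift inequality with $W(k,i)=k$ and $\eta=\rho$. Their squares satisfy it with $\eta=\rho^2$.

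From any state, there is a positive probability that the next vacation contains an arrival and ends in phase 1. There is then a positive probability that the BMAP makes no transition during the following round. Hence column $(0,1)$ of $\bm{P}^2$ and of $\Pt^2$ is strictly positive. The sets $\{W\le w\}$ are finite, so Harris' theorem applies to both squares. If $\bm{p}$ is stationary for $\bm{P}^2$, so is $\bm{p}\bm{P}$, and uniqueness gives $\bm{p}\bm{P}=\bm{p}$. Odd powers are covered because multiplication by $\bm{P}$ does not increase $\ell^1$ distances. The same reasoning applies to $\Pt$, and the lemma follows.

For the polling system, we take $W(\bm{k},i)=\sum_jk_j\E[H^{(j)}]$. The length $T$ of a round has finite mean, because a BMAP/GI/1 queue with traffic intensity below one has finite mean busy periods \cite{Lucantoni91}. All customers present initially are served in the round, so $\E[T]\ge W$. By Wald's identity, departures reduce $W$ by $\E[T]-\sum_j\E[V^{(j)}]$ on average. By (\ref{eq:Wald}) applied to each queue, arrivals increase it on average by at most $\rho\E[T]$ plus a constant. Therefore, for some constant $b$,
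\[
\bm{P}W\le W-(1-\rho)\E[T]+b\le\rho W+b .
\]
The same bound holds for $\Pt$ with a larger $b$. The rest of the proof is unchanged, with the last switchover time playing the role of the vacation.

\section{Proof of Theorem \ref{theorem:compression}}\label{appendix:compression}

Let $\mathbb{D}$ be the open unit disc, and let $\mathcal{H}$ be the Hardy space of row vector functions with $\|\bm{f}^*\|_2^2=\sum_{k,i}|f_i(k)|^2<\infty$. In terms of generating functions, multiplication by $\Pt$ is the operator
\[
(\T\bm{f}^*)(x)=\bigg[\bm{f}^*\big\langle\bm{A}^*(x)\big\rangle
-\bm{f}^*(0)\Big(\bm{I}-\sum_{k=1}^{\infty}\bm{B}(k)\bm{A}^*(x)^k\Big)\bigg]\bm{V}^*(x),
\quad x\in\mathbb{D},
\]
where all the series converge absolutely by (\ref{eq:delta}). The constants $M_0,M_1,M_2\ge1$ below do not depend on $n$ or $\sigma$.

\medskip
\noindent\emph{Step 1: $\T$ is bounded on $\mathcal{H}$.}
The $i$th element of $\sum_k\bm{P}(k,l)\bm{e}$ is the mean number of indices $k$ with $N(V+H_1+\cdots+H_k)=l$, given $Y(0)=i$. Each further service contains an arrival with conditional probability at least $\delta$, so this mean is at most $1/\delta$. The column sums of $\Pt$ are thus at most $m(1+1/\delta)$, and its row sums equal one. By Schur's test, $\T$ has norm at most $M_0=\sqrt{m(1+1/\delta)}$ on $\mathcal{H}$.

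\medskip
\noindent\emph{Step 2: the dominant eigenvalue near $x=1$.}
The matrix $\bm{A}^*(1)$ is positive and stochastic. Its eigenvalue 1 is therefore simple, and the other eigenvalues lie in $|w|<r_1$ for some $r_1\in(0,1)$. Let $U=\{x\in\mathbb{D}:|x-1|<\epsilon\}$. If $\epsilon\in(0,1)$ is small, then for each $x\in\overline{U}$ the matrix $\bm{A}^*(x)$ has no eigenvalue on $|w|=r_1$ and exactly one eigenvalue $\alpha(x)$ outside this circle. The projection
\[
\bm{E}(x)=\bm{I}-\frac{1}{2\pi\ii}\oint_{|w|=r_1}\big(w\bm{I}-\bm{A}^*(x)\big)^{-1}\dd w
\]
and the eigenvalue $\alpha(x)=\operatorname{tr}\big(\bm{A}^*(x)\bm{E}(x)\big)$ are analytic in $U$, continuous on $\overline{U}$, and real for real $x$. Since $\bm{\pi}\bm{A}^*(1)=\bm{\pi}$,
\[
\frac{1-\alpha(x)}{1-x}\,\bm{\pi}\bm{E}(x)\bm{e}
=\bm{\pi}\,\frac{\bm{A}^*(1)-\bm{A}^*(x)}{1-x}\,\bm{E}(x)\bm{e}.
\]
As $x\to1$ in $\mathbb{D}$, we have $\bm{E}(x)\bm{e}\to\bm{e}$, and the right-hand side tends to $\bm{\pi}\sum_kk\bm{A}(k)\bm{e}=\rho<1$ by dominated convergence. Also $|\alpha(x)|<1$ by (\ref{eq:delta}). After reducing $\epsilon$, we thus have $\alpha(U)\subset U$. We write $\alpha_j$ for the $j$th iterate of $\alpha$. For $x\in U$,
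\begin{equation}
\bm{f}^*\big\langle\bm{A}^*(x)\big\rangle=\bm{f}^*(\alpha(x))\bm{E}(x)
+\frac{1}{2\pi\ii}\oint_{|w|=r_1}\bm{f}^*(w)\big(w\bm{I}-\bm{A}^*(x)\big)^{-1}\dd w .
\label{eq:split}
\end{equation}

\medskip
\noindent\emph{Step 3: the points at which $\T^n$ evaluates a function.}
Recall the set $\mathcal{S}$ in (\ref{eq:S}). We choose $r_2\in(\max(r,r_1),1)$ so that $\mathcal{S}\setminus\{1\}$ is contained in the open set $O=\{|w|<r_2\}\cup U$, and we put $\Omega_0=\{|x|\le r_2\}$. By (\ref{eq:delta}), the eigenvalues of $\bm{A}^*(x)$ for $x\in\Omega_0$ form a compact subset $\Sigma$ of $O$. We fix a finite union $\mathcal{C}$ of closed contours in $O\setminus\Sigma$ that winds once around each point of $\Sigma$. We also fix a real $t_0\in U$. Then
\[
Z=\{t_0\}\cup\{w\in\mathcal{C}:|w|\ge r_2\}
\]
is a compact subset of $U$. Let
\[
\Omega_n=\Omega_0\cup\bigcup_{j=0}^{n-1}\alpha_j(Z).
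\]
For $x\in\Omega_0$, we use (\ref{eq:Cauchy}) along $\mathcal{C}\subset\Omega_1$. For $x\in\alpha_j(Z)\subset U$, we use (\ref{eq:split}). In both cases, the resolvents and the projection are uniformly bounded by compactness. Hence
\begin{equation}
\sup_{\Omega_n}\|\T\bm{f}^*\|\le M_1\sup_{\Omega_{n+1}}\|\bm{f}^*\|,
\quad n\ge0,\quad \bm{f}^*\in\mathcal{H}.
\label{eq:growth}
\end{equation}

We next locate $\Omega_n$. Put $t_j=\alpha_j(t_0)\in(0,1)$. By the Schwarz-Pick lemma for $\alpha_j:U\to\mathbb{D}$, the hyperbolic distance in $\mathbb{D}$ between $\alpha_j(x)$ and $t_j$ is at most the hyperbolic distance in $U$ between $x$ and $t_0$. The latter is bounded over $x\in Z$. In turn, $t_j$ is within a bounded hyperbolic distance of $1-2^{-i}$, where $i=\lfloor-\log_2(1-t_j)\rfloor$, and (\ref{eq:delta}) gives $1-t_j\ge\delta^j(1-t_0)$. The set $\Omega_0$ is within a bounded hyperbolic distance of $0=1-2^0$. Consequently, there are constants $\eta<1$ and $c_1$ such that every $x\in\Omega_n$ satisfies
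\begin{equation}
\bigg|\frac{x-\xi}{1-\xi x}\bigg|\le\eta
\quad\text{for some $\xi=1-2^{-i}$ with an integer $0\le i\le c_1n$}.
\label{eq:near}
\end{equation}
One minus the square of the left-hand side equals $(1-\xi^2)(1-|x|^2)/|1-\xi x|^2$. As $|1-\xi x|\ge1-\xi$, we also obtain
\begin{equation}
1-|x|^2\ge(1-\eta^2)2^{-c_1n-1},
\quad x\in\Omega_n .
\label{eq:boundary}
\end{equation}

\medskip
\noindent\emph{Step 4: the projection error.}
Let $\beta(x)=\prod_{j=1}^{\sigma^2}(x-\xi_j)/(1-\xi_jx)$. In the scalar Hardy space $H^2$, the functions $\varphi_j$ form an orthonormal basis of the orthogonal complement of $\beta H^2$ \cite{Garcia16}. Let $\Pi$ be the componentwise orthogonal projection onto their span. For $\bm{f}^*\in\mathcal{H}$, we then have $\bm{f}^*-\Pi\bm{f}^*=\beta\bm{y}^*$, where $\|\bm{y}^*\|_2\le\|\bm{f}^*\|_2$. The Cauchy-Schwarz inequality gives
\[
\|\bm{y}^*(x)\|\le\sqrt{m}\,\|\bm{f}^*\|_2\,(1-|x|^2)^{-1/2}.
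\]
If $\sigma>c_1n$, the point $\xi$ in (\ref{eq:near}) is a zero of $\beta$ of multiplicity $\sigma$, so that $|\beta|\le\eta^{\sigma}$ on $\Omega_n$. Together with (\ref{eq:boundary}), this yields
\begin{equation}
\sup_{\Omega_n}\|\bm{f}^*-\Pi\bm{f}^*\|\le M_2^n\eta^{\sigma}\|\bm{f}^*\|_2,
\quad n\ge1,\quad \sigma>c_1n .
\label{eq:projection}
\end{equation}

\medskip
\noindent\emph{Step 5: conclusion.}
On the unit circle, $\overline{\varphi_l(z)}=\varphi_l(1/z)$. Thus (\ref{eq:K}) says that $\Pi\T(\bm{x}\varphi_j)=\sum_l\bm{x}\bm{K}_{j,l}\varphi_l$ for every row vector $\bm{x}$. Because $\varphi_1=1$, the approximation in the theorem equals $(\Pi\T)^n\bm{\pi}$, where $\bm{\pi}$ is regarded as a constant function. We have
\[
\T^n\bm{\pi}-(\Pi\T)^n\bm{\pi}
=\sum_{k=0}^{n-1}\T^k(I-\Pi)\T(\Pi\T)^{n-1-k}\bm{\pi}.
\]
By Step 1, (\ref{eq:growth}), and (\ref{eq:projection}), the norm of this difference on $\Omega_0$ is at most $n(M_0M_1M_2)^n\eta^{\sigma}$. If $c>c_1$ is large enough, this is at most $\gamma^n$ whenever $n\ge1$ and $\sigma\ge cn$. Finally, $\T^n\bm{\pi}$ is the vector PGF of $Q_n$ when $Q_0=0$ and $Y_0$ has distribution $\bm{\pi}$. By Lemma \ref{lemma:ergodic}, it is within $c_0\gamma^n$ of $\lE^*$ on the closed unit disc. This completes the proof.

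\begin{thebibliography}{99}

\bibitem{Borst95}
S.~C. Borst,
A globally gated polling system with a dormant server,
\emph{Probability in the Engineering and Informational Sciences}, 9 (1995), 239--254.

\bibitem{Chang02}
S.~H. Chang, T. Takine, K.~C. Chae, and H.~W. Lee,
A unified queue length formula for BMAP/G/1 queue with generalized vacations,
\emph{Stochastic Models}, 18 (2002), 369--386.

\bibitem{Dimitriou25}
I. Dimitriou and I.~J.~B.~F. Adan,
On vector-valued functional equations with multiple recursive terms,
arXiv:2507.01871 (2025).

\bibitem{Garcia16}
S.~R. Garcia, J. Mashreghi, and W.~T. Ross,
\emph{Introduction to Model Spaces and their Operators},
Cambridge University Press, 2016.

\bibitem{Hairer11}
M. Hairer and J.~C. Mattingly,
Yet another look at Harris' ergodic theorem for Markov chains,
in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI},
Birkh\"auser, 2011, 109--117.

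\bibitem{Inoue21}
Y. Inoue,
Queueing analysis of GPU-based inference servers with dynamic batching: A closed-form characterization,
\emph{Performance Evaluation}, 147 (2021), 102183.

\bibitem{Lucantoni91}
D.~M. Lucantoni,
New results on the single server queue with a batch Markovian arrival process,
\emph{Stochastic Models}, 7 (1991), 1--46.

\bibitem{Newman64}
D.~J. Newman,
Rational approximation to $|x|$,
\emph{Michigan Mathematical Journal}, 11 (1964), 11--14.

\bibitem{Resing93}
J.~A.~C. Resing,
Polling systems and multitype branching processes,
\emph{Queueing Systems}, 13 (1993), 409--426.

\bibitem{Saffer10a}
Zs. Saffer and M. Telek,
Closed form results for BMAP/G/1 vacation model with binomial type disciplines,
\emph{Publicationes Mathematicae Debrecen}, 76 (2010), 359--378.

\bibitem{Saffer10b}
Zs. Saffer and M. Telek,
Unified analysis of BMAP/G/1 cyclic polling models,
\emph{Queueing Systems}, 64 (2010), 69--102.

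\bibitem{Takine26}
T. Takine,
The gated-service M/GI/1 queue with single vacations and its application to batch-service queues,
arXiv:2604.10891 (2026).

\bibitem{Vishnevsky11}
V.~M. Vishnevsky, A.~N. Dudin, O.~V. Semenova, and V.~I. Klimenok,
Performance analysis of the BMAP/G/1 queue with gated servicing and adaptive vacations,
\emph{Performance Evaluation}, 68 (2011), 446--462.

\end{thebibliography}

\end{document}
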